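# LOWER BOUNDS IN THE DISCRETE MOMENT PROBLEM WITH MANY VARIABLES AND FACTORIZING MOMENTS

Claude

*Autonomous unpublished manuscript*

Let $d$ random variables take values in a common finite set. Suppose that their mixed moments, of order at most $m$ in each variable, agree with those of independent, identically distributed variables having full support. We characterize the continuous convex functions that occur, as $d\to\infty$, as the rate function of the empirical distribution. The proof constructs distributions that have the prescribed moments exactly. Two sharp results follow. (a) For every positive $f$ we find the exponential order of the best lower bound for $E[f(\xi_1)\cdots f(\xi_d)]$. Differences of two product polynomials come arbitrarily close to this order, whereas Prékopa's rectangular bases can miss it by an exponential factor. (b) We find the level below which the best lower bound for the upper tail of the sample mean is at least $c^d$, with $c>0$, and above which it is zero for all large $d$. For $m=1$ this level is given in closed form.

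*AMS subject classifications.* Primary: 60E15, 60F10; Secondary: 44A60, 90C05.

*Key words and phrases.* Discrete moment problem, multiplicative systems, large deviations, polynomial minorants, linear programming.

## 1. Introduction

Let $Z=\{z_0<z_1<\cdots<z_n\}$ and $1\le m<n$. Throughout the paper, $\mu_0=1,\mu_1,\dots,\mu_m$ are the moments of a distribution $\pi$ that charges every point of $Z$:

$$\sum_{i=0}^n z_i^k\pi_i=\mu_k\quad(0\le k\le m),\qquad \pi_i>0\quad(0\le i\le n).\tag{1.1}$$

Suppose that $\xi_1,\dots,\xi_d$ take values in $Z$ and that their mixed moments are the products of these numbers. Nothing else is known about their joint distribution $Q$. The sharp lower bound for $E[F(\xi_1,\dots,\xi_d)]$ is then the value of the linear program

$$\min\sum_{\zeta\in Z^d}F(\zeta)Q(\zeta)\tag{1.2}$$

subject to

$$\sum_{\zeta\in Z^d}\zeta_1^{k_1}\cdots\zeta_d^{k_d}\,Q(\zeta)=\mu_{k_1}\cdots\mu_{k_d},\qquad 0\le k_1,\dots,k_d\le m,$$

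$$Q(\zeta)\ge0,\qquad\zeta\in Z^d.$$

We call such a $Q$ *feasible*. We consider three kinds of objective function:

1. $F=f(\zeta_1)\cdots f(\zeta_d)$, with $f>0$. The optimum is denoted by $\Lambda_d(f)$. The choice $f(z)=e^{tz}$ gives the moment generating function of the sum.
2. $F=e^{d\varphi(\nu)}$, where $\nu$ is the empirical distribution of $\zeta_1,\dots,\zeta_d$ and $\varphi$ is continuous and convex.
3. $F$ is the indicator of $\zeta_1+\cdots+\zeta_d\ge dx$.

Prékopa (1993), working with $d=2$, obtained bounds from *rectangular* bases, which are products of univariate bases. He observed that one of these is primal feasible when the moments factorize. Under his conditions on $F$, the sharp bound is then attained by independent variables. Mádi-Nagy and Prékopa (2004) found further dual feasible bases for other sets of moments. We ask what the sharp bound becomes for large $d$ when those conditions on $F$ are dropped.

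Upper bounds cause no difficulty in case 1, because majorants of a positive function can be multiplied. For $m=1$ the variables $\xi_i-\mu_1$ form a multiplicative system, and upper estimates for such systems are given by Azuma (1967) and Karagulyan (2021).

Minorants may change sign, so in general they cannot be multiplied. The standard remedy is Selberg's construction (see Carruth, Elkies, Gonçalves and Kelly (2017)), which is also the vector sieve of Brüdern and Fouvry (1994). If $U$ is the sharp univariate upper bound, it gives $\Lambda_d\ge d\Lambda_1U^{d-1}-(d-1)U^d$. When $\Lambda_1<U$, the right side is negative for large $d$.

Our main result, Theorem 2.1, says that a continuous convex rate function is realized by feasible distributions if and only if it respects the inequalities coming from single product polynomials. It yields the exact exponential order of (1.2) in cases 1 and 2 (Section 4). In case 3 it yields the exact level beyond which the moments give no lower bound for large $d$ (Section 5). We know of no earlier determination of these quantities, even for $m=1$. The lower bounds use only Hölder-type inequalities, and the main work is the construction in Section 3, which shows that they cannot be improved.

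## 2. Generating Polynomials and Rate Functions Associated with Problem (1.2)

We identify functions on $Z$ with vectors in $\mathbb R^{n+1}$. Inequalities, absolute values and square roots of vectors are taken componentwise. Let $V$ be the space of polynomials of degree at most $m$, and let $\ell$ be the linear functional on $V$ with $\ell(z^k)=\mu_k$. The signed solutions and the nonnegative solutions of the univariate moment equations form the sets

$$\widetilde K=\{\sigma:\ \sigma\cdot u=\ell(u)\text{ for all }u\in V\},\qquad K=\{p\in\widetilde K:\ p\ge0\}.$$

For $y\ge0$, linear programming duality gives

$$U(y):=\max_{p\in K}p\cdot y=\min\{\ell(v):v\in V,\ v\ge y\},\tag{2.1}$$

$$N(y):=\min_{\sigma\in\widetilde K}|\sigma|\cdot y=\max\{\ell(u):u\in V,\ |u|\le y\}.\tag{2.2}$$

A *form* is a homogeneous polynomial in $y_0,\dots,y_n$. We write $y^\alpha=\prod_i y_i^{\alpha_i}$, with $0^0=1$, and $|\alpha|=\sum_i\alpha_i$ for exponent vectors $\alpha$. The coefficient of $y^\alpha$ in $H$ is $H[\alpha]$. The notation $H\succeq0$ means that all coefficients are nonnegative, and $H\equiv H'$ means that $H$ and $H'$ agree on $V$.

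Let $Q[\alpha]$ be the probability that, for every $i$, exactly $\alpha_i$ of the variables equal $z_i$. The generating polynomial of $Q$ is

$$G(y)=E[y(\xi_1)\cdots y(\xi_d)]=\sum_{|\alpha|=d}Q[\alpha]y^\alpha .$$

If $Q$ is feasible, then

$$G\succeq0,\qquad G\equiv\ell^d.\tag{2.3}$$

Conversely, a form of degree $d$ satisfying (2.3) generates an exchangeable distribution. This distribution is feasible, because the symmetric multilinear functional $E\prod_i u_i(\xi_i)$ on $V$ is determined by its values at $u_1=\cdots=u_d$. From (2.1)–(2.3) we obtain

$$N(y)^d\le G(y)\le U(y)^d,\qquad y\ge0.\tag{2.4}$$

Let $\Delta$ be the simplex of distributions on $Z$. For a continuous convex $R:\Delta\to\mathbb R$ put

$$\Phi_R(y)=\max_{\nu\in\Delta}y^\nu e^{-R(\nu)},\qquad y\ge0.$$

This function is nondecreasing and homogeneous of degree one. It is lower semicontinuous as a supremum of continuous functions, and upper semicontinuous because $y^\nu$ is jointly upper semicontinuous and $\Delta$ is compact. Hence it is continuous. Moreover,

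$$\Phi_R\big(\sqrt{yy'}\big)^2\le\Phi_R(y)\Phi_R(y'),\qquad \Phi_R(y)\ge e^{-\max R}\max_i y_i.\tag{2.5}$$

A closed proper convex function equals its second conjugate (Rockafellar (1970), Theorem 12.2), so

$$\inf_{y>0}\Phi_R(y)/y^\nu=e^{-R(\nu)},\qquad\nu\in\Delta.\tag{2.6}$$

Let $D(\nu\|p)=\sum_i\nu_i\log(\nu_i/p_i)$. For nonnegative vectors $p,y$ we have Gibbs' formula

$$p\cdot y=\max_{\nu\in\Delta}y^\nu e^{-D(\nu\|p)}.\tag{2.7}$$

If $p\cdot y>0$, the only maximizer is $\nu_i=p_iy_i/(p\cdot y)$. Define

$$R_0(\nu)=\min_{p\in K}D(\nu\|p).$$

The function $R_0$ is nonnegative, convex and lower semicontinuous, and it is finite by (1.1). Such a function on a simplex is continuous (Rockafellar (1970), Theorem 10.2). By (2.7), $\Phi_{R_0}=U$. Thus (2.4) and (2.6) give

$$Q[\alpha]\le e^{-dR_0(\alpha/d)}\quad\text{for every feasible }Q.\tag{2.8}$$

**THEOREM 2.1** *Assume (1.1), and let $R:\Delta\to\mathbb R$ be continuous and convex. The following are equivalent.*

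(a) *There are feasible distributions $Q_d$ on $Z^d$ such that*

$$\lim_{d\to\infty}\ \max_{|\alpha|=d}\Big|\frac1d\log Q_d[\alpha]+R(\alpha/d)\Big|=0.$$

(b) *$R\ge R_0$, and $\Phi_R(|u|)\ge1$ for every $u\in V$ with $\ell(u)=1$.*

By (2.2) and (2.6), condition (b) is the same as

$$N\le\Phi_R\le U.\tag{2.9}$$

If (a) holds, the generating polynomials satisfy $G_d(y)^{1/d}\to\Phi_R(y)$ for $y>0$, since they have at most $(d+1)^{n+1}$ terms. So (2.4) gives (2.9) for $y>0$. It extends to $y\ge0$ because $\Phi_R$ and $U$ are continuous and $N$ is nondecreasing. Thus (a) implies (b). The next section proves the converse.

## 3. Distributions with a Prescribed Rate Function

We first construct a form with positive coefficients of the desired size but with the wrong moments. We then repair the moments using signed solutions $\sigma\in\widetilde K$, each chosen according to the frequencies accumulated so far. Every use of a $\sigma$ with a negative component brings an exponentially small factor, so the final coefficients remain positive. The adaptive choice is modelled on Blackwell's (1956) approachability strategy and on the regularized strategies of sequential prediction (see Cesa-Bianchi and Lugosi (2006)).

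Assume (b). Put

$$M=1+\max R+\log(1/\min_i\pi_i),\qquad Y=\{y\ge0:\ \pi\cdot y=1\}.$$

On the compact set $Y$ we use the metric defined by

$$\operatorname{dist}(y,y')^2=\sum_i\pi_i\big(\sqrt{y_i}-\sqrt{y'_i}\big)^2.$$

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer greater than one, and let

$$R_\varepsilon=\max(R_0,R-\varepsilon),\qquad\Psi=\Phi_{R_\varepsilon}.$$

Then $R-\varepsilon\le R_\varepsilon\le R$ and $\Phi_R\le\Psi\le U$. For $y\in Y$ we have $1\le\max_i y_i\le1/\min_i\pi_i$, so (2.5) gives

$$|\log\Psi(y)|\le M,\qquad y_i\le e^M,\qquad y\in Y.\tag{3.1}$$

**LEMMA 3.1** *There are $\gamma\in(0,1)$, $\rho>0$ and a map $y\mapsto\sigma(y)$ from $Y$ to a finite subset $\mathcal S$ of $\widetilde K$ such that, whenever $y,y'\in Y$ and $\operatorname{dist}(y,y')\le\rho$,*

$$|\sigma(y)|\cdot y'\le\begin{cases}\Psi(y')&\text{if }\sigma(y)\in K,\\ e^{-\gamma}\Psi(y')&\text{otherwise.}\end{cases}\tag{3.2}$$

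**PROOF** By compactness and Lebesgue's covering lemma, it is enough to find, for each $y\in Y$, a vector $\sigma$ and a number $\gamma$ satisfying (3.2) for all $y'$ in a neighbourhood of $y$.

Suppose first that $y\notin V$. An optimal $u$ in (2.2) differs from $y$, so

$$N(y)=\pi\cdot u<\pi\cdot y\le U(y).$$

Let $\nu'$ and $\nu''$ be maximizers for $\Phi_R(y)$ and $\Phi_{R_0}(y)$. Put $\theta=\varepsilon/M$ and $\nu=(1-\theta)\nu'+\theta\nu''$. By convexity, both $R_0(\nu)$ and $R(\nu)-\varepsilon$ are at most $(1-\theta)R(\nu')+\theta R_0(\nu'')$. Therefore

$$\Psi(y)\ge\Phi_R(y)^{1-\theta}U(y)^\theta>N(y).$$

Take an optimal $\sigma$ in (2.2) and use the continuity of $\Psi$.

Now let $y\in V$. Then $\ell(y)=1$, and (2.9) gives $\Phi_R(y)=1$. Let $\nu$ be a maximizer, and choose $p\in K$ with $R_0(\nu)=D(\nu\|p)$. We have

$$1=y^\nu e^{-R(\nu)}\le y^\nu e^{-D(\nu\|p)}\le p\cdot y=1.$$

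Hence $R(\nu)=D(\nu\|p)$ and $\nu_i=p_iy_i$. For $y'$ near $y$, the distribution $\nu'_i=p_iy'_i/(p\cdot y')$ is near $\nu$. Since $D(\cdot\|p)$ is continuous on the distributions supported by the support of $p$, we get $R(\nu')-\varepsilon\le D(\nu'\|p)$. Also $R_0(\nu')\le D(\nu'\|p)$. Consequently

$$\Psi(y')\ge(y')^{\nu'}e^{-D(\nu'\|p)}=p\cdot y',$$

and we take $\sigma=p$. □

Let $d$ be such that $a=\varepsilon d$ is an integer. For $a\le t\le d$ and $|\alpha|=t$, define

$$\Gamma_t(y)=(\pi\cdot y)^a\,\Psi(y)^{t-a},\qquad c(\alpha)=\inf_{y>0}\frac{\Gamma_t(y)}{y^\alpha}=\min_{y\in Y}\frac{\Gamma_t(y)}{y^\alpha}>0.$$

The quotient is $+\infty$ where $y^\alpha=0$. Fix a minimizer $y(\alpha)\in Y$. The factor $(\pi\cdot y)^a$ makes this minimizer vary slowly with $\alpha$.

**LEMMA 3.2** *There is $\tau\in(0,\varepsilon/M)$, independent of $d$, such that $\operatorname{dist}(y(\alpha),y(\alpha'))\le\rho$ whenever $\alpha\le\alpha'$, $a\le|\alpha|\le|\alpha'|\le d$ and $|\alpha'|-|\alpha|\le\tau d$.*

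**PROOF** Write $y=y(\alpha)$ and $y'=y(\alpha')$. The point $y$ minimizes

$$g(w)=(|\alpha|-a)\log\Psi(w)-\log w^\alpha$$

on $Y$, and $y'$ minimizes the corresponding function $g'$ for $\alpha'$. Both points are positive on the support of $\alpha$. Put

$$b=\pi\cdot\sqrt{yy'}=1-\tfrac12\operatorname{dist}(y,y')^2>0.$$

By (2.5) and homogeneity,

$$g(y)\le g\big(\sqrt{yy'}/b\big)\le\tfrac12g(y)+\tfrac12g(y')+a\log b.$$

It follows that

$$a\operatorname{dist}(y,y')^2\le g(y')-g(y).\tag{3.3}$$

Let $\tilde y=(1-\tau)y+\tau\mathbf 1\in Y$. Let $\omega(\tau)$ be the maximum of $|\log\Psi(\tilde y)-\log\Psi(y)|$ as $y$ ranges over $Y$; it tends to zero with $\tau$. Using (3.1), $\tilde y\ge\tau\mathbf 1$ and $\tilde y\ge(1-\tau)y$, we find

$$g(y')-2M\tau d\le g'(y')\le g'(\tilde y)\le g(y)+d\big[\omega(\tau)-\log(1-\tau)+\tau M-\tau\log\tau\big].$$

Since $a=\varepsilon d$, this and (3.3) prove the assertion for small $\tau$. □

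For a form $H$ of degree $t\in[a,d]$ put

$$\|H\|=\max_{|\alpha|=t}|H[\alpha]|/c(\alpha).$$

By the definition of $c(\alpha)$,

$$H\succeq0\ \text{ and }\ H(y)\le C\,\Gamma_t(y)\text{ for all }y>0\quad\Longrightarrow\quad\|H\|\le C.\tag{3.4}$$

**LEMMA 3.3** *Let $\delta=\gamma\tau/4$. There is a constant $C$, independent of $d$, for which the following holds when $d$ is large. For every form $H\succeq0$ of degree $t\in[a,d]$, there are forms $H^+\succeq0$ and $H^*$ of degree $d$ with*

$$H^++H^*\equiv H\ell^{\,d-t},\qquad\|H^+\|\le Ce^{\varepsilon d}\|H\|,\qquad\|H^*\|\le Ce^{-\delta d}\|H\|.$$

**PROOF** For $k\le\min(\tau d,d-t)$, define a linear map on all forms of degree $t$ by

$$T\,y^\alpha=y^\alpha\big(\sigma(y(\alpha))\cdot y\big)^k.$$

Then $TH\equiv H\ell^k$. Write $T=T_0+T_1$, where $T_0$ agrees with $T$ on the monomials with $\sigma(y(\alpha))\in K$ and vanishes on the others. The map $T_0$ preserves nonnegativity of coefficients. If $s$ is the number of elements of $\mathcal S$, we claim that every form $H$ of degree $t$ satisfies

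$$\|T_0H\|\le s\|H\|,\qquad\|T_1H\|\le se^{-\gamma k}\|H\|.\tag{3.5}$$

Fix $\alpha'$ with $|\alpha'|=t+k$, and put $y'=y(\alpha')$. For $\alpha\le\alpha'$ we have $c(\alpha)\le\Gamma_t(y')/(y')^\alpha$. Hence the monomials for which $\sigma(y(\alpha))$ is a given $\sigma$ contribute to $(TH)[\alpha']$, in absolute value, at most

$$\|H\|\frac{\Gamma_t(y')}{(y')^{\alpha'}}\sum_{|\beta|=k}\binom{k}{\beta}|\sigma|^\beta(y')^\beta=\|H\|\,c(\alpha')\Big(\frac{|\sigma|\cdot y'}{\Psi(y')}\Big)^k.\tag{3.6}$$

If any such monomial contributes, Lemma 3.2 shows that (3.2) applies to $\sigma$ and $y'$. Summing over $\sigma$ proves (3.5).

Let $k_0=\lceil\tau d/4\rceil$, and let $d$ be so large that $2k_0\le\tau d$.

If $d-t\ge k_0$, split $d-t$ into at most $4/\tau$ integers, each between $k_0$ and $2k_0$. Apply the corresponding maps $T_0+T_1$ successively to $H$, and expand. Let $H^+$ be the term involving only maps $T_0$, and let $H^*$ be the sum of the other terms. Each of these contains a map $T_1$, so (3.5) gives the assertion with $C=(2s)^{4/\tau}$.

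If $d-t<k_0$, take $H^+=H\,(\pi\cdot y)^{d-t}$ and $H^*=0$. The estimate (3.6), with $\sigma=\pi$, and (3.1) give $\|H^+\|\le e^{M\tau d}\|H\|\le e^{\varepsilon d}\|H\|$. □

The next two lemmas supply the positive coefficients that will absorb the terms $H^*$.

**LEMMA 3.4** *There are an integer $h\ge1$ and forms $B,B'\succeq0$ of degree $h$ such that $B+B'\equiv\ell^h$, all coefficients of $B$ are positive, and*

$$e^{-\delta h/4}\Psi(y)^h\le B(y)\le\Psi(y)^h,\qquad y>0.$$

**PROOF** Let $w=(h+1)^{-(n+1)}$. There are at most $1/w$ exponents $\beta$ with $|\beta|=h$. For each, choose $p_\beta\in K$ attaining $R_0(\beta/h)$. By the usual estimate of multinomial probabilities (Dembo and Zeitouni (1998), Lemma 2.1.9), the coefficient of $y^\beta$ in $(p_\beta\cdot y)^h$ is at least $we^{-hR_0(\beta/h)}$. Put

$$B(y)=w^2\sum_{|\beta|=h}e^{-hR_\varepsilon(\beta/h)}y^\beta,$$

and define $B'$ so that $B+B'$ is the average of the forms $(p_\beta\cdot y)^h$. Then $B'\succeq0$, $B+B'\equiv\ell^h$ and $B(y)\le\Psi(y)^h$.

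Given $y>0$, let $\nu$ be a maximizer for $\Psi(y)$. Round $h\nu$ down in every coordinate except one at which $y$ is largest, and adjust that coordinate to keep the sum equal to $h$. The resulting $\beta$ satisfies $y^\beta\ge y^{h\nu}$ and $\sum_i|\beta_i/h-\nu_i|\le2n/h$. Since $R_\varepsilon$ is uniformly continuous, this single term gives $B(y)\ge e^{-o(h)}\Psi(y)^h$, uniformly in $y$. Take $h$ large. □

The following is a form of the local large deviation estimate for lattice sums. We include the proof because we need uniformity up to the boundary.

**LEMMA 3.5** *Let $A$ be a form of degree $g$ with all coefficients positive. As $k\to\infty$, uniformly in $|\alpha|=gk$,*

$$A^k[\alpha]\ge e^{-o(k)}\inf_{y>0}A(y)^k/y^\alpha.$$

**PROOF** For a probability vector $\theta=(\theta_\beta)_{|\beta|=g}$, let $\psi(\theta)=\sum_\beta\theta_\beta\log(\theta_\beta/A[\beta])$. Gibbs' formula and conjugate duality, as in (2.7) and (2.6), show that the infimum equals $e^{-k\psi(\theta)}$, where $\theta$ minimizes $\psi$ subject to $\sum_\beta\theta_\beta\beta=\alpha/k$.

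The vector $\alpha-\sum_\beta\lfloor k\theta_\beta\rfloor\beta$ has nonnegative integer components. Their sum is $gr$, where $r=k-\sum_\beta\lfloor k\theta_\beta\rfloor=O(1)$, so this vector is a sum of $r$ exponents of degree $g$. We thus obtain nonnegative integers $k_\beta=k\theta_\beta+O(1)$ with $\sum k_\beta=k$ and $\sum k_\beta\beta=\alpha$. By Stirling's formula,

$$A^k[\alpha]\ge k!\prod_\beta\frac{A[\beta]^{k_\beta}}{k_\beta!}=e^{-k\psi(\theta)+o(k)},$$

uniformly in $\alpha$. □

**PROOF OF THEOREM 2.1, (b) ⇒ (a)** The quantities $\delta,h,B,B'$ are now fixed independently of $d$. Let $d$ be a large multiple of $h/\varepsilon$, and put

$$J=(d-a)/h,\qquad W=(\pi\cdot y)^aB^J,\qquad H_j=(\pi\cdot y)^aB^jB'\quad(0\le j<J).$$

Since $B+B'\equiv\ell^h$ and $\pi\cdot y\equiv\ell$, telescoping gives

$$\ell^d\equiv W+\sum_{j=0}^{J-1}H_j\,\ell^{(J-1-j)h}.$$

By (3.4), $\|W\|\le1$ and $\|H_j\|\le C_1:=\max_Y B'/\Psi^h$. Apply Lemma 3.3 to each $H_j$ and set

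$$G=W+\sum_jH_j^++\sum_jH_j^*.$$

Then $G\equiv\ell^d$.

The form $W$ is a power of the fixed form $(\pi\cdot y)^hB^{1/\varepsilon-1}$. Lemmas 3.4 and 3.5 therefore give $W[\alpha]\ge e^{-\delta d/2}c(\alpha)$ for all $\alpha$ when $d$ is large. On the other hand, $\|\sum_jH_j^*\|\le dCC_1e^{-\delta d}$. Hence, for large $d$,

$$\tfrac12e^{-\delta d/2}c(\alpha)\le G[\alpha]\le e^{2\varepsilon d}c(\alpha),\qquad|\alpha|=d.\tag{3.7}$$

In particular, $G$ satisfies (2.3) and generates a feasible distribution.

By (3.1), the ratio $\Gamma_d/\Psi^d$ lies between $e^{-M\varepsilon d}$ and $e^{M\varepsilon d}$. So (2.6) gives

$$|d^{-1}\log c(\alpha)+R_\varepsilon(\alpha/d)|\le M\varepsilon.$$

As $\delta<\varepsilon$, it follows from (3.7) that, for large $d$,

$$|d^{-1}\log G[\alpha]+R(\alpha/d)|\le(M+3)\varepsilon.$$

To reach the remaining degrees, multiply $G$ by $(\pi\cdot y)^r$ with $r<h/\varepsilon$. Since $\pi>0$ and $R$ is uniformly continuous, the same estimate holds for all large $d$ with $(M+4)\varepsilon$ on the right. The constant $M$ does not depend on $\varepsilon$. Letting $\varepsilon$ tend to zero sufficiently slowly with $d$ gives (a). □

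## 4. Bounds for $E[F(\xi_1,\dots,\xi_d)]$

We begin with objective functions of the second kind. They include $\exp\{\sum_i g(\zeta_i)+\kappa d^{-1}(\sum_i\zeta_i)^2\}$ with $\kappa\ge0$. The function in the bivariate numerical example of Prékopa (1993) has this form.

For $u\in V$ with $\ell(u)=1$, let

$$\Delta_u=\{\nu\in\Delta:\ \log|u|^\nu\ge R_0(\nu)\}.$$

This set is compact, and it is nonempty because $U(|u|)\ge1$.

**THEOREM 4.1** *Assume (1.1), and let $\varphi$ be continuous and convex on $\Delta$. The optimum of (1.2) for $F=e^{d\varphi(\nu)}$ is $e^{d\,r(\varphi)+o(d)}$, where*

$$r(\varphi)=\sup_{u\in V,\ \ell(u)=1}\ \min_{\nu\in\Delta_u}\big\{\varphi(\nu)-\log|u|^\nu\big\}.\tag{4.1}$$

**PROOF** We have $r(\varphi)\le\max\varphi$ because $R_0\ge0$, and $r(\varphi)\ge\min\varphi$ by taking $u=1$. For real $r$, put $R^{(r)}=\max(R_0,\varphi-r)$. This function satisfies condition (b) of Theorem 2.1 exactly when, for every $u$ with $\ell(u)=1$, some $\nu$ has $\log|u|^\nu\ge R^{(r)}(\nu)$. That is, it does so exactly when $r\ge r(\varphi)$.

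Taking $r=r(\varphi)$, we obtain feasible distributions with $E[F]\le e^{d\,r(\varphi)+o(d)}$.

Conversely, suppose that for infinitely many $d$ some feasible $Q$ has $E[F]\le e^{dr}$. Together with (2.8), this gives $Q[\alpha]\le e^{-dR^{(r)}(\alpha/d)}$. If $\ell(u)=1$, then

$$1=G(u)\le G(|u|)\le(d+1)^{n+1}\Phi_{R^{(r)}}(|u|)^d.$$

Letting $d\to\infty$ shows that $R^{(r)}$ satisfies (b). Hence $r\ge r(\varphi)$. □

For a product objective function, the bound can be expressed through explicit polynomial minorants. Call $(u,v,q)$ *admissible* for $f$ if

$$u,v\in V,\qquad v>0,\qquad q>1,\qquad\ell(u)=\ell(v),\qquad|u|^q\le f\,v^{q-1}\ \text{ on }Z.\tag{4.2}$$

Let $\lambda(f)$ be the supremum of $\ell(u)$ over all admissible triples. By the inequality between the weighted geometric and arithmetic means, (4.2) implies

$$q\prod_{i=1}^du(\zeta_i)-(q-1)\prod_{i=1}^dv(\zeta_i)\le\prod_{i=1}^df(\zeta_i),\qquad\zeta\in Z^d.\tag{4.3}$$

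The left side has expectation $\ell(u)^d$ under every feasible distribution. The dual of (1.2) has $(m+1)^d$ variables, but the next theorem shows that no dual solution improves exponentially on the family (4.3).

**THEOREM 4.2** *Assume (1.1), and let $f>0$ on $Z$. Then*

$$\Lambda_d(f)\ge\lambda(f)^d\quad\text{for every }d,\qquad\lim_{d\to\infty}\Lambda_d(f)^{1/d}=\lambda(f).$$

**PROOF** The inequality follows from (4.3). Write $\lambda=\lambda(f)$. It is finite because $\lambda\le\Lambda_1(f)$, and positive because $u=v=\min f$ is admissible. For the limit, it suffices to show that

$$R(\nu)=\max\{R_0(\nu),\ \log f^\nu-\log\lambda\}\tag{4.4}$$

satisfies condition (b) of Theorem 2.1, since $\Phi_R(f)\le\lambda$.

Suppose instead that $\ell(u)=1$ and $\Phi_R(|u|)<1$. Let $\nu$ range over the distributions supported on $\{u\ne0\}$. By the minimax theorem, there is $\theta\in[0,1]$ such that

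$$\max_\nu\big\{\log|u|^\nu-(1-\theta)R_0(\nu)-\theta(\log f^\nu-\log\lambda)\big\}<0.$$

By continuity we may take $0<\theta<1$. The inequality then says that $U(g)<1$, where

$$g=\big(|u|(\lambda/f)^\theta\big)^{1/(1-\theta)}.$$

Using (2.1) and adding a positive constant, we find $v\in V$ with $v>g$ and $\ell(v)=1$. With $q=1/\theta$, we have $\lambda|u|^q<fv^{q-1}$ at every point of $Z$. The same is true with some $\lambda'>\lambda$ in place of $\lambda$. Then $(\lambda'u,\lambda'v,q)$ is admissible and $\ell(\lambda'u)>\lambda$, a contradiction. □

We now compare $\lambda(f)$ with $\Lambda_1(f)$, which would be the sharp rate if the variables were known to be independent. Let $L_I$ be the Lagrange polynomial of $f$ at the points $z_i$, $i\in I$. We use the following result of Prékopa (1993, Section 2): if $f$ has positive divided differences of order $m+1$, then an $(m+1)$-element set $I$ is dual feasible in the univariate minimization problem if and only if $\prod_{i\in I}(z-z_i)>0$ at all nonbasic $z$. In particular, for $f(z)=e^{tz}$ the optimal bases do not depend on $t>0$.

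**THEOREM 4.3** *Assume (1.1). Let $f>0$, and let $I$ be an optimal basis of the univariate minimization problem whose $m+1$ basic probabilities are positive.*

(a) *If $L_I\ge-f$ on $Z$, then $\Lambda_d(f)=\Lambda_1(f)^d$ for all $d$.*

(b) *Otherwise, $\lambda(f)<\Lambda_1(f)$.*

*If $f(z)=e^{tz}$ with $t>0$, and $I\ne\{0,\dots,m\}$, then (b) occurs for all large $t$.*

**PROOF** Let $p$ be the basic solution. Independent copies of $p$ give $\Lambda_d\le\Lambda_1^d$. In case (a), dual feasibility gives $|L_I|\le f$, so $N(f)=\Lambda_1(f)$. Now use (2.4).

In case (b), suppose that $\Lambda_2=\Lambda_1^2$. Then $p\otimes p$ is optimal. By complementary slackness, an optimal dual polynomial interpolates $f(\zeta_1)f(\zeta_2)$ on $I\times I$, so it equals $L_I(\zeta_1)L_I(\zeta_2)$. This is not a minorant at a point $(z,z)$ with $L_I(z)<-f(z)$. Hence $\lambda^2\le\Lambda_2<\Lambda_1^2$.

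For the last assertion, let $k=\max I$ and choose a nonbasic $z<z_k$. The sign condition above gives

$$\lim_{t\to\infty}e^{-tz_k}\big(L_I(z)+e^{tz}\big)=\prod_{i\in I\setminus\{k\}}\frac{z-z_i}{z_k-z_i}<0.\qquad\square$$

**REMARK** For a product objective function, a rectangular basis gives a single product $\prod_i u_i(\zeta_i)$ with $u_i\in V$. Every minorant of this form has expectation at most

$$\Lambda_1(f)\,N(f)^{d-1}.\tag{4.5}$$

To see this, assume that the expectation is positive, and change signs in pairs so that all $\ell(u_i)>0$. Put $a_i=\max u_i/f>0$ and $b_i=\max|u_i|/f$. Evaluate the product at points where the $b_i$ are attained. If it is negative, replace one negative factor by its value at a point where $a_i$ is attained. In either case the minorant property gives $a_j\prod_{i\ne j}b_i\le1$ for some $j$. Since $\ell(u_j)\le a_j\Lambda_1(f)$ and $\ell(u_i)\le b_iN(f)$, the bound (4.5) follows. The example in Section 5 has $N(f)<\lambda(f)$, so the second product in (4.3) is needed.

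## 5. Bounds for $P\{\xi_1+\cdots+\xi_d\ge dx\}$

Let $S_d=\xi_1+\cdots+\xi_d$, and define

$$x^*=\sup\Big\{\frac1t\log\frac{\ell(u)}{\ell(v)}:\ t>0,\ \ u,v\in V,\ \ \ell(u)>0,\ \ |u(z)|\le e^{tz}v(z)\text{ on }Z\Big\}.\tag{5.1}$$

The constraints and (1.1) imply $v\ge0$ and $\ell(v)>0$. Clearly $x^*\le z_n$. The choice $u=\prod_{j<m}(z-z_j)$, $v=e^{-tz_m}u$ shows that $x^*\ge z_m$.

**THEOREM 5.1** *Assume (1.1).*

(a) *If $x<x^*$, there is $c>0$ such that $P\{S_d\ge dx\}\ge c^d$ for every $d$ and every feasible distribution.*

(b) *If $x>x^*$, then for every sufficiently large $d$ there is a feasible distribution with $P\{S_d\ge dx\}=0$.*

**PROOF** (a) Choose $t,u,v$ in (5.1) with $\ell(u)>e^{tx}\ell(v)$. Splitting the expectation according to whether $S_d<dx$, we get

$$\ell(u)^d\le E\prod_i|u(\xi_i)|\le e^{tdx}\ell(v)^d+(\max|u|)^d\,P\{S_d\ge dx\}.$$

Thus $c=(\ell(u)-e^{tx}\ell(v))/\max|u|$ has the required property.

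(b) Let $t>0$, let $(u,v,q)$ be admissible for $e^{tz}$, and put $b=\ell(u)=\ell(v)$. Then

$$|u|\le e^{tz/q}v^{1-1/q}\le e^{tz/q}\,b^{-1/q}\big(b/q+(1-1/q)v\big).$$

Applying (5.1) with $t/q$ in place of $t$ gives $b\le e^{tx^*}$. Hence $\lambda(e^{tz})\le e^{tx^*}$. The function

$$R(\nu)=\max\Big\{R_0(\nu),\ t\Big(\sum_i\nu_iz_i-x^*\Big)\Big\}$$

therefore lies between $R_0$ and the function (4.4) for $f=e^{tz}$. So it satisfies condition (b) of Theorem 2.1.

Let $G$ be the generating polynomial of the resulting $Q_d$. Write $G=G'+G''$, where $G''$ contains the terms with $\sum_i\alpha_iz_i\ge dx$. The coefficients of $G''$ sum to at most $e^{-dt(x-x^*)+o(d)}$.

Let $l_0,\dots,l_m$ be the fundamental Lagrange polynomials of $z_0,\dots,z_m$, and let $C_0=\max_i\sum_j|l_j(z_i)|$. The substitution

$$y_i\ \longmapsto\ \sum_{j=0}^ml_j(z_i)y_j$$

fixes every vector of $V$. It therefore turns $G''$ into a form $\widehat G\equiv G''$ in $y_0,\dots,y_m$ alone. The coefficients of $\widehat G$ have absolute value at most $C_0^de^{-dt(x-x^*)+o(d)}$.

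Since $z_m\le x^*<x$, every monomial of degree $d$ in $y_0,\dots,y_m$ occurs in $G'$, and $R=R_0$ at the corresponding point of $\Delta$. Its coefficient is thus at least $e^{-d\max R_0-o(d)}$. Fix $t$ so that

$$t(x-x^*)>\log C_0+\max R_0.$$

For large $d$, the form $G'+\widehat G$ satisfies (2.3) and has no term with $\sum_i\alpha_iz_i\ge dx$. □

For multiplicative systems the level $x^*$ can be computed.

**THEOREM 5.2** *Let $m=1$, $z_0<\mu_1<z_n$ and $z_r\le\mu_1\le z_{r+1}$. Then*

$$x^*=\mu_1+\frac{(\mu_1-z_r)(z_{r+1}-\mu_1)}{\mu_1-z_0}.\tag{5.2}$$

**PROOF** By translation, assume $z_0=0$. Let $\eta$ be the random variable with values in $\{z_r,z_{r+1}\}$ and mean $\mu_1$. The right side of (5.2) is $x_0=E[\eta^2]/\mu_1\ge\mu_1$.

For small $t$, the function $ze^{-tz}$ is concave on $[0,z_n]$. Its linear interpolant $v$ at $z_r,z_{r+1}$ then majorizes it on $Z$. Taking $u=z$ in (5.1), we obtain

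$$x^*\ge\lim_{t\downarrow0}\frac1t\log\frac{\mu_1}{E[\eta e^{-t\eta}]}=x_0.$$

For the reverse inequality, take $t,u,v$ as in (5.1). By adding an arbitrarily small constant we may assume $v>0$. We may also assume $\ell(u)>\ell(v)$, that is, $u(\mu_1)>v(\mu_1)$.

Put $w=u+v$. Since $w(0)\ge0$ and $w(\mu_1)>0$, we have $w\ge0$ on $[0,\mu_1]$. Since $u(0)\le v(0)$, we have $u>v$ to the right of $\mu_1$. Thus $w\ge0$ on all of $Z$. Writing $w(z)=w_0+w_1z$, with $w_0\ge0$, we find

$$E[\eta\,w(\eta)]=w_0\mu_1+w_1x_0\mu_1\le x_0\,\ell(w).$$

Let $\chi(s)=0$ for $s\le1$ and $\chi(s)=(1+s)\log s$ for $s>1$. This function is convex, and $v\,\chi(u/v)\le tz\,w$ on $Z$. Jensen's inequality, with weights proportional to $v(\eta)$, gives

$$\ell(w)\log\frac{\ell(u)}{\ell(v)}=\ell(v)\,\chi\Big(\frac{\ell(u)}{\ell(v)}\Big)\le E\Big[v(\eta)\,\chi\Big(\frac{u(\eta)}{v(\eta)}\Big)\Big]\le t\,x_0\,\ell(w).$$

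Hence $x^*\le x_0$. □

**NUMERICAL EXAMPLE** Let $Z=\{0,1,2\}$, $m=1$ and $\mu_1=3/2$. Independent variables with this mean have $S_d=2d$ with positive probability, whereas (5.2) gives $x^*=5/3$. In this instance the level is already reached for $d=3$, by the exchangeable distribution with generating polynomial

$$G(y)=\tfrac1{64}\big(y_0^3+9y_0^2y_2+54y_1y_2^2\big).\tag{5.3}$$

Indeed, $E[\xi_1]=3/2$, $E[\xi_1\xi_2]=9/4$, $E[\xi_1\xi_2\xi_3]=27/8$ and $S_3\le5$.

Now let $f(z)=16^z$. The optimal univariate basis is $I=\{1,2\}$, and $\Lambda_1(f)=136$. The pair $u=17z-1$, $\sigma=(-\frac12,\frac32,0)$ in (2.2) gives $N(f)=24.5$.

To bound $\lambda(f)$ from below, take $\varphi(\nu)=\log f^\nu$ and $u=2z/3$ in (4.1). By (2.7), the set $\Delta_u$ consists of the vectors $(0,\frac23p_1,\frac43p_2)$ with $p\in K$. Since $p_2\ge\frac12$, Theorems 4.1 and 4.2 give

$$\log\lambda(f)\ge\tfrac13\log24+\tfrac23\log192=\log96.$$

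On the other hand, (5.3) gives $\lambda(f)^3\le G(f)=96^3+2305/64$. The results are collected in Table 1.

| Information or method | Lower bound for $E[16^{S_d}]$ |
|---|---|
| Mixed moments, any single product minorant | at most $136\cdot24.5^{\,d-1}$ |
| Mixed moments, Selberg's construction | negative for $d\ge4$ |
| Mixed moments, sharp bound | $\lambda^de^{o(d)}$, with $96\le\lambda<96.002$ |
| Independence and the mean, sharp bound | $136^d$ |

Table 1. Bounds for $Z=\{0,1,2\}$, $m=1$, $\mu_1=3/2$.

Here $L_I(0)=-224$, so the bilinear interpolant of $16^{\zeta_1+\zeta_2}$ on $\{1,2\}^2$ exceeds that function at $(0,0)$. The same happens on every larger grid $\{0,\dots,n\}^2$, although all divided differences of the function are positive. Inequality (5.12) of Prékopa (1993) therefore needs an additional hypothesis, such as condition (i) in Section 4 of that paper.

**REMARK** Theorem 2.1 concerns continuous convex rate functions only. In particular, we have not determined the exact exponent of the sharp bound in Theorem 5.1(a).
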